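\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fs}{f^{\star}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tp}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}

\title{Learning Lipschitz Functions by GD-trained Shallow ReLU Networks:\\ Exact Rates and Subquadratic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

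\begin{document}
\maketitle

\begin{abstract}
We ask how fast, and with how many neurons, a shallow ReLU network trained by early-stopped gradient descent (GD) learns a $\Lambda$-Lipschitz function from $n$ noisy observations on $\Sph$. Kuzborskij and Szepesv\'ari bound the excess risk by $\tilde O(\Lambda^2n^{-2/(d+2)})$. They need a well-conditioned kernel matrix and more than $n^8$ neurons. For the same algorithm we prove the bound $C\Lambda^{2k/(k+2)}(\sigma^2/n)^{2/(k+2)}$, where $1<k\le d-1$ bounds the covering dimension of the inputs. It is minimax optimal in $n$, $\Lambda$ and the noise level $\sigma$, has no logarithmic factor, and needs no eigenvalue assumption. Width $\tilde O(n^{4-6/(k+2)})$ suffices for every input distribution. Width $\tilde O(n^{2-2/(k+2)})$ suffices for $k$-regular inputs, such as those with a bounded density on a compact $k$-dimensional manifold. The results extend to H\"older targets and to a stopping rule that uses no problem parameters. The main tool is a bound, with sharp exponent, on the operator norm of the change of the network's Jacobian over a whole ball of parameters.
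\end{abstract}

\section{Introduction}

A learner observes independent pairs $(x_i,y_i)_{i=1}^n$. The inputs follow an unknown law $P_X$ with support $\X\subset\Sph$, and
\[
y_i=\fs(x_i)+\ve_i,\qquad \E[e^{\lambda\ve_i}\mid x_i]\le e^{\lambda^2\sigma^2/2}\quad(\lambda\in\R).
\]
This noise model includes bounded and Gaussian noise. The regression function $\fs$ is bounded and Lipschitz, or more generally H\"older. We fit it by the network
\[
f_\theta(x)=\sum_{j=1}^m u_j(w_j\tp x)_+,\qquad \theta=(w_1,\dots,w_m)\in\R^{dm},
\]
and measure the error by the excess risk $\|f_\theta-\fs\|_2^2=\int(f_\theta-\fs)^2\,dP_X$. Training minimizes $\hat L(\theta)=\frac1n\sum_i(f_\theta(x_i)-y_i)^2$ by the procedure studied in \cite{KS}.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.} Inputs: an even width $m$, a step size $\eta\in(0,\frac12]$, a number of steps $T$.\\[2pt]
1. For $j\le m/2$, fix $u_j=-1/\sqrt m$ and $u_{j+m/2}=1/\sqrt m$.\\
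2. For $j\le m/2$, draw $w_{0,j}\sim\mathcal N(0,I_d)$ independently and set $w_{0,j+m/2}=w_{0,j}$.\\
3. For $t<T$, set $\theta_{t+1}=\theta_t-\eta\nabla\hat L(\theta_t)$, with $\ind{z>0}$ as the derivative of $(z)_+$.}}
\end{center}
We write $f_t=f_{\theta_t}$. The pairing of the neurons gives $f_0=0$.

\paragraph{Prior work.}
A very wide network stays near its initialization and behaves like a kernel method with the neural tangent kernel (NTK) \cite{Jacot,Du}. Kuzborskij and Szepesv\'ari \cite{KS} combine this fact with an approximation theorem of Bach \cite{Bach} and with early stopping rules for kernels \cite{RWY}. Their main theorem yields
\begin{equation}\label{eq:KS}
\|f_T-\fs\|_2^2=\tilde O_{\mathbb P}\big(\Lambda^2n^{-\frac2{d+2}}\big)\qquad\text{for}\qquad m\gtrsim (n/\lambda_0)^8\,n^{\frac4{d+2}},
\end{equation}
where $\lambda_0\in(0,1]$ is an assumed lower bound on the smallest eigenvalue of the NTK matrix. They note that the dependence on $\Lambda$ is suboptimal. They ask whether much narrower networks suffice, and whether GD adapts to higher smoothness. The exponent in \eqref{eq:KS} also leaves room: it is the minimax exponent in dimension $d$, whereas the inputs have dimension at most $d-1$.

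Later work on ReLU networks removed $\lambda_0$, but for targets defined through the kernel and at large widths. Yang and Li \cite{YL} treat targets in the reproducing kernel Hilbert space (RKHS) of the NTK, at width of order $T^{12.5}$. Zhou et al.\ \cite{Zhou} treat deep networks under source and capacity conditions, and their linearization step asks for $m\gtrsim(\eta T)^7$.

\subsection{Our contribution}

We describe the inputs by two exponents. The support is covered by $O(r^{-k})$ balls of radius $r$, and each ball of radius $r$ has mass $O(r^a)$. Every distribution qualifies with $k=d-1$ and $a=0$. We call $P_X$ \emph{$k$-regular} if $a=k$. For Lipschitz targets and $k>1$, Theorem~\ref{thm:random} implies that Algorithm~1, stopped at a suitable time, satisfies with high probability
\begin{equation}\label{eq:main}
\|f_T-\fs\|_2^2\le C\,\Lambda^{\frac{2k}{k+2}}\Big(\frac{\sigma^2}{n}\Big)^{\frac2{k+2}}
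\qquad\text{for}\qquad m\ge n^{p}\ln^7n,\quad p=\frac{2}{k+2}\Big(k+\frac{k+1}{a+1}\Big).
\end{equation}
The network has no bias term, so the odd part of the target must be linear. This restriction is necessary, also for \eqref{eq:KS}. It disappears at no cost when a constant coordinate is appended to the inputs (Remark~\ref{rem:parity}).

\begin{center}
\begin{tabular}{llll}
\toprule
 & Inputs & Excess risk & Width, up to logarithms\\
\midrule
\cite{KS} & $\lambda_0>0$ & $n^{-2/(d+2)}\,\mathrm{polylog}(n)$ & $(n/\lambda_0)^8\,n^{4/(d+2)}$\\
Here & arbitrary & $n^{-2/(d+1)}$ & $n^{4-6/(d+1)}$\\
Here & covering dimension $k$ & $n^{-2/(k+2)}$ & $n^{4-6/(k+2)}$\\
Here & bounded density on $\Sph$ & $n^{-2/(d+1)}$ & $n^{2-2/(d+1)}$\\
Here & $k$-regular & $n^{-2/(k+2)}$ & $n^{2-2/(k+2)}$\\
\bottomrule
\end{tabular}
\end{center}

The rate in \eqref{eq:main} is optimal up to a constant for \emph{each} $k$-regular distribution (Proposition~\ref{prop:lower}). In terms of the stopping time, the width is at most $(\eta T)^4$ in general and $(\eta T)^2$ for regular inputs, up to logarithms. For $s$-H\"older targets with $\frac12<s<\frac{k+1}2$ we obtain the exact rate $n^{-2s/(2s+k)}$. If moreover $a=k$ and $s>1+k/4$, fewer than $n$ neurons suffice. A hold-out rule attains these rates without knowing $k,a,s,\Lambda$ or $\sigma$.

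The subquadratic width comes from Theorem~\ref{thm:drift}. Within distance $B$ of the initialization, the Jacobian of a ReLU network is known to move by about $(B^2/m)^{1/6}$; estimates of this kind appear in \cite{ALS,OS,JLT}. We show that in operator norm it moves by at most
\[
(B^2/m)^{\frac{a+1}{2(a+3)}},
\]
up to lower-order terms and uniformly over the ball. The exponent is $1/6$ for $a=0$ and approaches $1/2$, the value for smooth activations, as $a$ grows. It is sharp for every integer $a$.

\subsection{Related work}

Rates for networks trained in the kernel regime were also obtained in \cite{Hu,LYCL}, at widths that depend on $\lambda_0$. Misspecified kernel methods are known to be optimal on Sobolev classes \cite{ZLL}. So for uniform inputs and very large width, the exponent $2/(d+1)$ is what existing kernel theory predicts. What is new here is the guarantee for arbitrary distributions and low-dimensional supports, and above all the width.

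The closest analysis of width is that of Nguyen and M\"ucke \cite{NM}, for smooth activations. They need about $T^{3-4r}$ neurons under a source condition of order $r<1/2$. At the level of rates, Lipschitz targets correspond to $r=1/(k+1)$. Our requirement $T^2$ for regular inputs is therefore smaller once $k>3$, although the ReLU is not smooth. Much smaller widths are possible for separable classification problems \cite{Lei}.

Rates governed by the intrinsic dimension are known for nearest neighbors \cite{Kpotufe}, Gaussian kernels with tuned bandwidth \cite{HS}, and empirical risk minimization over deep networks \cite{NI}. They are also known for a deep network estimate that combines GD with pruning, on manifold data \cite{KMK}. Intrinsic dimensions in kernel learning are studied in \cite{Takhanov}.

Several ingredients of our proof are borrowed. We approximate the target only near the support, as in \cite{HS,NI}. We compare random features with their kernel in a regularized sense, as in \cite{RR}. We couple GD with its linearization through the usual error recursion, as in \cite{KS,NM}. The proof of Theorem~\ref{thm:drift} adapts the Fourier method from the theory of projections of fractal measures \cite{Kaufman}.

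\subsection{Additional discussion, limitations, and future directions}

\paragraph{The scale of initialization.}
All widths above refer to the standard Gaussian initialization. If its variance may grow with $n$, as in \cite{COB}, our theorem gives the sublinear width $\tilde O(n^{(k+1)/(k+2)})$ for every distribution (Remark~\ref{rem:scale}).

\paragraph{What remains open.}
The sharpness of Theorem~\ref{thm:drift} concerns the worst parameter in a ball. It is not a lower bound on the width that GD needs. We do not know whether subquadratic width suffices for all distributions under the standard initialization. We do not treat $s\ge(k+1)/2$, and our constants depend on $d$.

\subsection{Organization}
Section~\ref{sec:def} fixes notation and Section~\ref{sec:sketch} outlines the argument. The theorems are stated in Section~\ref{sec:main} and applied to stopping rules in Section~\ref{sec:stop}. Section~\ref{sec:proofs} and the appendix contain the proofs.

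\section{Definitions and notation}\label{sec:def}

Throughout, $n\ge3$, $\delta\in(0,\frac12]$, and
\[
\nu=\ln(n/\delta),\qquad \gamma=2\eta\le1,\qquad \tau=\gamma T.
\]
The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d$ and on the parameters $k,a,A,s$ of Section~\ref{sec:main}. In particular they do not depend on $\Lambda$ or $\sigma$. We write $\|\cdot\|$ for Euclidean and operator norms.

Functions are identified with their vectors of values on the sample. The space $\R^n$ carries the inner product $\ip{g,g'}_n=\frac1n\sum_ig_ig_i'$ and the norm $\|\cdot\|_n$. The tangent features and the Jacobian $J_\theta:\R^{dm}\to\R^n$ are
\[
\phi_\theta(x)=\big(u_j\ind{w_j\tp x>0}\,x\big)_{j=1}^m,\qquad (J_\theta\Delta)_i=\phi_\theta(x_i)\tp\Delta,\qquad J_\theta^*g=\frac1n\sum_ig_i\phi_\theta(x_i).
\]
Since $\|\phi_\theta(x)\|\le1$, we have $\|J_\theta\|\le1$. Put $J_t=J_{\theta_t}$, $\hat K=J_0J_0^*$ and $K=\E_{\theta_0}\hat K$. The GD update is
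\[
\theta_{t+1}=\theta_t+\gamma J_t^*(y-f_t).
\]

For $s>0$ let $\ell=\lceil s\rceil-1$. We write $\|F\|_{C^s}\le\Lambda$ if the partial derivatives of $F:\R^d\to\R$ of orders $0,\dots,\ell$ are bounded by $\Lambda$, and those of order $\ell$ are $(s-\ell)$-H\"older with constant $\Lambda$. For $s=1$ this says that $F$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz.

\section{Sketch of the analysis}\label{sec:sketch}

Training for time $\tau$ resolves the target at the spatial scale $h=\tau^{-1/(k+1)}$. A bump of height $\Lambda h^s$ and radius $h$ has squared RKHS norm of order $\Lambda^2h^{2s-1}$, whatever the ambient dimension. About $h^{-k}$ bumps are needed on the support. This gives the linearized model a squared bias of order $\Lambda^2h^{2s}$. The same cover bounds its variance by $\sigma^2h^{-k}/n$. If $\cE$ is the sum of these two terms, the parameters travel a distance $B\approx\sqrt{\tau\cE}$.

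The network follows its linearization as long as $\|J_\theta-J_0\|^2\ll1/\tau$ on the ball of radius $B$. To bound the drift, fix a threshold $\varrho$. At most a fraction $B^2/(m\varrho^2)$ of the neurons move further than $\varrho$. Any other neuron changes its activation only on a thin slab around its initial hyperplane. We split a majorant of the slab at frequency $1/\varrho$. The low frequencies are proportional to the movement of the neuron, and again contribute $B^2/(m\varrho^2)$. The high frequencies oscillate. Averaged over the Gaussian weights, they are nearly uncorrelated at distant inputs and contribute only $\varrho^{a+1}$. Balancing the two terms gives
\[
\|J_\theta-J_0\|^2\lesssim(B^2/m)^{\frac{a+1}{a+3}},\qquad\text{so that}\qquad m\gg\cE\,\tau^{2+\frac2{a+1}}\quad\text{suffices.}
\]
Finally, passing from the sample to the population costs about $B^2/n$, which is negligible because $\tau\ll n$.

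\section{Main results}\label{sec:main}

\begin{assumption}[Inputs]\label{ass:inputs}
There are $A\ge1$, $k\in[1,d-1]$ and $a\in[0,k]$ such that for all $r\in(0,1]$:
(i) $\X$ is covered by at most $Ar^{-k}$ closed balls of radius $r$ centered in $\X$;
(ii) every closed ball of radius $r$ has $P_X$-mass at most $Ar^a$.
\end{assumption}

With $k=d-1$, $a=0$ and $A=A(d)$ this is no restriction. It holds with $a=k$ for any bounded density on a compact $k$-dimensional submanifold. No lower bound on the density is required.

\begin{assumption}[Target]\label{ass:target}
For some $s\in(\frac12,\frac{k+1}2)$ we have $\fs(x)=F(x)+b\tp x$ on $\X$, where $F$ is even, $\|F\|_{C^s}\le\Lambda$ and $\|b\|\le\Lambda$.
\end{assumption}

An even, bounded Lipschitz function on the sphere extends to such an $F$ with $s=1$ and the same constants. Thus the Lipschitz case is covered for every $P_X$ when $d\ge3$.

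\begin{remark}[Parity]\label{rem:parity}
The function $f_\theta(x)-f_\theta(-x)=\sum_ju_jw_j\tp x$ is linear; see also \cite{Bach,Basri}. Under the uniform distribution, no such network can approximate the cube of a coordinate. Some parity condition is therefore unavoidable, in \eqref{eq:KS} as well.

To learn an \emph{arbitrary} $F_0\in C^s(\R^d)$, give the network the input $(x,1)/\sqrt2\in\mathbb S^d$. This preserves $k$ and $a$. Take a smooth $\psi$ supported in $(0,1)$ with $\psi(1/\sqrt2)=1$. Then
\[
F(z,z')=F_0(\sqrt2z)\psi(z')+F_0(-\sqrt2z)\psi(-z')
\]
is even, has norm at most $C\|F_0\|_{C^s}$, and equals $F_0(x)$ at the lifted input. So all results below apply with the same exponents.
\end{remark}

Our bounds are expressed through
\begin{equation}\label{eq:E}
\cE(\tau)=\Lambda^2\tau^{-\frac{2s}{k+1}}+\frac{\sigma^2}{n}\Big(\tau^{\frac k{k+1}}+\ln\frac1\delta\Big).
\end{equation}

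\subsection{Random design}

\begin{theorem}\label{thm:random}
Under Assumptions~\ref{ass:inputs} and~\ref{ass:target}, there is a constant $C$ with the following property. If
\begin{equation}\label{eq:cond}
1\le\tau\le\frac n{C\nu^4}\qquad\text{and}\qquad m\ge C\Big(\nu^4\tau+\nu^6\,\cE(\tau)\,\tau^{2+\frac2{a+1}}\Big),
\end{equation}
then with probability at least $1-\delta$ the output of Algorithm~1 satisfies
\[
\|f_T-\fs\|_2^2\le C\,\cE(\tau),\qquad\|\theta_T-\theta_0\|^2\le C\tau\,\cE(\tau).
\]
\end{theorem}

The bound holds for the last iterate, without clipping, projection or averaging.

\subsection{Fixed design}

For deterministic inputs we replace Assumption~\ref{ass:inputs}(ii) by
\begin{equation}\label{eq:spread}
\frac1n\,\#\big\{l:\ \min(\|x_l-x_i\|,\|x_l+x_i\|)\le r\big\}\le A\Big(r^a+\frac\nu n\Big)\qquad(i\le n,\ r>0).
\end{equation}
For $a=0$ this holds for any inputs, including repeated ones.

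\begin{theorem}\label{thm:fixed}
Let $x_1,\dots,x_n\in\X$ satisfy \eqref{eq:spread}, and let Assumptions~\ref{ass:inputs}(i) and~\ref{ass:target} hold. There is a constant $C$ such that under \eqref{eq:cond}, with probability at least $1-\delta/2$,
\[
\|f_T-\fs\|_n^2\le C\,\cE(\tau),\qquad\|\theta_T-\theta_0\|^2\le C\tau\,\cE(\tau).
\]
\end{theorem}

Both theorems rest on a bound for the changes of activation. Let $S_j(\theta)\in\{0,1\}^n$ mark the inputs at which $\ind{w_j\tp x_i>0}\ne\ind{w_{0,j}\tp x_i>0}$, and define
\[
D(\theta)=\sup_{g\ge0,\ \|g\|_n\le1}\ \frac1m\sum_{j=1}^m\ip{S_j(\theta),g}_n^2 .
\]
The $j$th block of $(J_\theta-J_0)^*g$ has norm at most $m^{-1/2}\ip{S_j(\theta),|g|}_n$. Hence
\begin{equation}\label{eq:JD}
\|J_\theta-J_0\|^2\le D(\theta).
\end{equation}

\begin{theorem}[Drift of the Jacobian]\label{thm:drift}
Let $x_1,\dots,x_n\in\Sph$ satisfy \eqref{eq:spread}, and let $\varrho\in[1/n,1]$. With probability at least $1-\delta/10$ over $\theta_0$,
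\[
\sup_{\|\theta-\theta_0\|^2\le m\varrho^{a+3}}D(\theta)\le C\Big(\varrho^{a+1}+\frac\nu n+\frac{\nu^2}m\Big).
\]
\end{theorem}

Appendix~\ref{app} shows that for integer $a$ the relation between $\varrho^{a+3}$ and $\varrho^{a+1}$ cannot be improved, even for $\|J_\theta-J_0\|^2$.

\section{Implications for concrete stopping rules}\label{sec:stop}

In this section $\Lambda,\sigma>0$ are fixed and $\delta=n^{-2}$. ``Large $n$'' may depend on $d,k,a,A,s,\Lambda,\sigma$. Put
\[
\tau_\star=\Big(\frac{n\Lambda^2}{\sigma^2}\Big)^{\frac{k+1}{2s+k}},\qquad
\epsilon_n=\Lambda^{\frac{2k}{2s+k}}\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+k}},\qquad
p=\frac{(k+1)\big(2+\frac2{a+1}\big)-2s}{2s+k}.
\]

\subsection{A non-empirical rule}

\begin{corollary}\label{cor:apriori}
Under Assumptions~\ref{ass:inputs} and~\ref{ass:target}, let $T=\lceil\tau_\star/\gamma\rceil$ and $m\ge n^p\ln^7n$. For large $n$, with probability at least $1-n^{-2}$, we have $\|f_T-\fs\|_2^2\le C\epsilon_n$.
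\end{corollary}

\begin{proof}
For large $n$ we have $\tau\in[\tau_\star,2\tau_\star]$, so $\cE(\tau)\le C\epsilon_n$. Since $s>\frac12$, we have $\tau=o(n/\nu^4)$. Since $2s<k+1$, the width required in \eqref{eq:cond} is $O(n^p\ln^6n)$. Apply Theorem~\ref{thm:random}.
\end{proof}

Taking $s=1$ gives \eqref{eq:main}. The next bound is classical \cite{Stone}. We prove it in Appendix~\ref{app} for our class of inputs and targets.

\begin{proposition}\label{prop:lower}
Let $P_X$ satisfy Assumption~\ref{ass:inputs} with $a=k$, let the noise be $\mathcal N(0,\sigma^2)$, and let $n\Lambda^2\ge\sigma^2$. For every estimator $\hat f$ there is a target satisfying Assumption~\ref{ass:target} with $\E\|\hat f-\fs\|_2^2\ge c\,\epsilon_n$.
\end{proposition}

\begin{remark}[Larger initialization]\label{rem:scale}
Suppose the initial weights are drawn from $\mathcal N(0,\alpha^2I_d)$. By homogeneity, $\theta_t/\alpha$ is then the trajectory of Algorithm~1 on the targets $y/\alpha$. So the risk bound of Theorem~\ref{thm:random} holds with the last term of \eqref{eq:cond} divided by $\alpha^2$. For $\alpha=n^{3/2}$ and large $n$, the rate $\epsilon_n$ is reached at width $C\tau_\star\ln^4n=o(n)$, for any $a$.
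\end{remark}

\subsection{An empirical rule}

Let $\hat L'$ be the empirical risk on a second, independent sample of size $n$. Run Algorithm~1 with $\eta=\frac12$ for $n$ steps and choose
\begin{equation}\label{eq:rule}
\hat T\in\operatorname*{arg\,min}_{0\le t\le n}\Big\{\hat L'(\theta_t)+\frac{\ln^2n}n\|\theta_t-\theta_0\|^2\Big\}.
\end{equation}
The second term only affects the choice of the iterate. Training itself is not penalized.

\begin{corollary}\label{cor:holdout}
Under Assumptions~\ref{ass:inputs} and~\ref{ass:target}, let $m\ge n^p\ln^7n$. For large $n$, with probability at least $1-2n^{-2}$, we have $\|f_{\hat T}-\fs\|_2^2\le C\epsilon_n$.
\end{corollary}

We always have $p<4$, and $p<2$ when $a=k$ and $s\ge1$. So the width, too, can be chosen without knowing the parameters.

\section{Proofs}\label{sec:proofs}

After collecting some basic facts, we bound the drift, analyze the linearized model, and couple it with the network. The main theorems then follow. Until Section~\ref{sec:pfrandom} the inputs are fixed. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $\delta/10$.

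\subsection{Basic facts}

Let $\Delta=\theta-\theta_0$. Integrating each neuron along a segment and using $f_0=0$ gives
\begin{equation}\label{eq:path}
f_\theta(x)=\int_0^1\phi_{\theta_0+z\Delta}(x)\tp\Delta\,dz .
\end{equation}
Consequently,
\begin{equation}\label{eq:taylor}
\|f_\theta\|_\infty\le\|\Delta\|,\qquad\|f_\theta-J_0\Delta\|_n\le\|\Delta\|\sup_{z\in[0,1]}\|J_{\theta_0+z\Delta}-J_0\| .
\end{equation}
By Sauer's lemma, there are at most $(n+1)^d$ \emph{patterns} $(\ind{w\tp x_i>0})_{i\le n}$ as $w$ ranges over $\R^d$.

We use the following form of the matrix Chernoff inequality, including its scalar case $q=1$. An average over the $m$ initial weights is an average of $N=m/2$ independent terms.

\begin{lemma}[\cite{Tropp}]\label{lem:chernoff}
Let $Z_1,\dots,Z_N$ be i.i.d.\ positive semidefinite $q\times q$ matrices of norm at most $R$, with average $\bar Z$. For $z>0$, each of the following holds with probability at least $1-qe^{-z}$:
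\[
\lambda_{\max}(\bar Z)\le2\lambda_{\max}(\E Z_1)+\frac{Rz}N,\qquad
\lambda_{\min}(\bar Z)\ge\frac12\lambda_{\min}(\E Z_1)-\frac{Rz}N .
\]
\end{lemma}

\subsection{Drift of the Jacobian}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Put $\beta=\varrho^{a+3}$. Let $\mathcal R=\{\varrho,\varrho/2,\varrho/4,\dots\}$, stopped at the first element that is at most $\sqrt\beta$. Since $\varrho\ge1/n$, we have $|\mathcal R|\le C\nu$.

\emph{Step 1: splitting a slab.} The Fourier representation of a Gaussian gives, for $r>0$ and $z\in\R$,
\[
\ind{|z|\le r}\le\sqrt{2\pi}\,e^{-z^2/(2r^2)}=2r\int_0^\infty e^{-r^2\xi^2/2}\cos(\xi z)\,d\xi .
\]
Splitting the integral at $\xi=1/\varrho$ yields
\begin{equation}\label{eq:split}
\ind{|z|\le r}\le\frac{2r}\varrho+U_r(z),\qquad U_r(z)=2r\int_{1/\varrho}^\infty e^{-r^2\xi^2/2}\cos(\xi z)\,d\xi,
\end{equation}
with $|U_r|\le\sqrt{2\pi}$. Let $\mathbf U_r(w)=(U_r(w\tp x_i))_{i\le n}$, and define a positive semidefinite operator on $\R^n$ by
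\[
Z(w)g=\sum_{r\in\mathcal R}\ip{\mathbf U_r(w),g}_n\,\mathbf U_r(w).
\]
Its norm is at most $2\pi|\mathcal R|\le C\nu$.

\emph{Step 2: removing the dependence on $\theta$.} Let $\|\theta-\theta_0\|^2\le m\beta$ and put $\rho_j=\|w_j-w_{0,j}\|$. Let $g\ge0$ with $\|g\|_n\le1$. At most $m\beta/\varrho^2$ neurons have $\rho_j>\varrho$, and each of them has $\ip{S_j(\theta),g}_n\le1$.

For any other neuron, let $r_j$ be the smallest element of $\mathcal R$ with $r_j\ge\rho_j$. Then $r_j^2\le4\rho_j^2+\beta$. A change of activation at $x_i$ forces $|w_{0,j}\tp x_i|\le r_j$. Hence, by \eqref{eq:split},
\[
\ip{S_j(\theta),g}_n^2\le\Big(\frac{2r_j}\varrho+\ip{\mathbf U_{r_j}(w_{0,j}),g}_n\Big)^2\le\frac{8r_j^2}{\varrho^2}+2\ip{g,Z(w_{0,j})g}_n .
\]
Averaging over $j$ and using $\beta/\varrho^2=\varrho^{a+1}$, we obtain
\begin{equation}\label{eq:DZ}
D(\theta)\le41\varrho^{a+1}+2\Big\|\frac1m\sum_jZ(w_{0,j})\Big\| .
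\end{equation}
The right side does not depend on $\theta$.

\emph{Step 3: the mean of $Z$.} For unit vectors $x,x'$ and $\xi,\xi'>0$ we have
\[
\|\xi x\pm\xi'x'\|^2=(\xi-\xi')^2+\xi\xi'\|x\pm x'\|^2 .
\]
So for $w\sim\mathcal N(0,I_d)$,
\[
\E[\cos(\xi w\tp x)\cos(\xi'w\tp x')]=\tfrac12e^{-(\xi-\xi')^2/2}\sum_\pm e^{-\xi\xi'\|x\pm x'\|^2/2}\ge0 .
\]
Write $e^{-\xi\xi'z^2/2}=\int_z^\infty\xi\xi'r\,e^{-\xi\xi'r^2/2}\,dr$ and apply \eqref{eq:spread}. For every $i$ this gives
\[
\frac1n\sum_l\sum_\pm e^{-\xi\xi'\|x_i\pm x_l\|^2/2}\le C\Big((\xi\xi')^{-a/2}+\frac\nu n\Big).
\]
The matrix $\E Z(w)$ is symmetric, with the nonnegative entries $\frac1n\sum_r\E[U_r(w\tp x_i)U_r(w\tp x_l)]$. Its norm is at most its largest row sum, so
\begin{align*}
\|\E Z(w)\|&\le C\sum_{r\in\mathcal R}r^2\int_{1/\varrho}^\infty\!\int_{1/\varrho}^\infty e^{-(\xi-\xi')^2/2}\,e^{-r^2(\xi^2+\xi'^2)/2}\Big((\xi\xi')^{-a/2}+\frac\nu n\Big)d\xi\,d\xi'\\
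&\le C\int_{1/\varrho}^\infty\sum_{r\in\mathcal R}r^2e^{-r^2\xi^2}\Big(\xi^{-a}+\frac\nu n\Big)d\xi\ \le\ C\Big(\varrho^{a+1}+\frac{\varrho\nu}n\Big).
\end{align*}
For the second inequality, apply $2\psi(\xi)\psi(\xi')\le\psi(\xi)^2+\psi(\xi')^2$ to each of the two terms and integrate out $e^{-(\xi-\xi')^2/2}$. The third uses $\sum_rr^2e^{-r^2\xi^2}\le C\xi^{-2}$, which holds for any dyadic family of radii.

By Lemma~\ref{lem:chernoff}, w.h.p.\ the norm in \eqref{eq:DZ} is at most $2\|\E Z(w)\|+C\nu^2/m$. This completes the proof.
\end{proof}

The drift also acts on the noise. There the operator norm alone would be too crude, and we use the following bound.

\begin{lemma}\label{lem:noise}
W.h.p.\ over the noise, for all $\theta$,
\[
\|(J_\theta-J_0)^*\ve\|^2\le C\,\frac{\sigma^2\nu}n\sqrt{D(\theta)} .
\]
\end{lemma}

\begin{proof}
Fix two patterns $\pi,\pi'$ that differ at a fraction $q$ of the inputs. Each coordinate of $\frac1n\sum_i\ve_i(\pi_i-\pi_i')x_i$ is sub-Gaussian with variance proxy at most $\sigma^2q/n$. Take a union bound over the $d$ coordinates and at most $(n+1)^{2d}$ pairs. W.h.p., the squared norm of this vector is at most $C\sigma^2\nu q/n$ for all pairs at once. Thus
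\[
\|(J_\theta-J_0)^*\ve\|^2\le C\,\frac{\sigma^2\nu}n\cdot\frac1m\sum_j\ip{S_j(\theta),\mathbf 1}_n .
\]
By Cauchy--Schwarz, the last average is at most $\sqrt{D(\theta)}$.
\end{proof}

\subsection{Approximation and the linearized model}

For a square-integrable $v:\R^d\to\R^d$ and $w\sim\mathcal N(0,I_d)$, define $g_v(x)=\E[\ind{w\tp x>0}\,v(w)\tp x]$.

\begin{lemma}\label{lem:approx}
Under Assumptions~\ref{ass:inputs}(i) and~\ref{ass:target}, for every $h\in(0,1]$ there is a $v$ with
\[
\sup_{\X}|g_v-\fs|\le C\Lambda h^s,\qquad\E\|v(w)\|^2\le C\Lambda^2h^{2s-k-1}.
\]
\end{lemma}

\begin{proof}
The linear part of $\fs$ is represented exactly by $v=2b$, so we may assume $b=0$. Let $\X_r$ be the closed $r$-neighborhood of $\X\cup(-\X)$ in $\R^d$.

\emph{Step 1: one scale.} Let $r\le1$. Suppose that $G$ is even and smooth, vanishes outside $\X_{3r}$, and has $|\partial^\alpha G|\le Hr^{-|\alpha|}$ for $|\alpha|\le2d$. We claim that $G=g_v$ on $\Sph$ for some $v$ with
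\begin{equation}\label{eq:onescale}
\E\|v(w)\|^2\le CH^2r^{-k-1}.
\end{equation}
We use the known spectrum of the hemispherical transform (\cite{Rubin}; see also \cite[Appendix D]{Bach}). For a spherical harmonic $Y$ of odd degree $l$,
\[
\E[\ind{w\tp x>0}\,Y(w/\|w\|)]=\lambda_lY(x),\qquad|\lambda_l|=c_d\,\frac{\Gamma(l/2)}{\Gamma((l+d)/2)}\ge c\,l^{-d/2}.
\]
Let $q=\sum_{l\text{ odd}}q_l$ be the harmonic expansion of a smooth odd function on the sphere. Put $v_q(w)=\sum_lq_l(w/\|w\|)/\lambda_l$. Then $\E[\ind{w\tp x>0}v_q(w)]=q(x)$ for all $x\in\Sph$. Let $\mathcal D$ be the Laplace--Beltrami operator, and take $L^2$ norms under the uniform measure. H\"older's inequality gives
\[
\E v_q(w)^2\le C\sum_ll^d\|q_l\|_{L^2}^2\le C\,\|q\|_{L^2}^{3/2}\,\|(I-\mathcal D)^dq\|_{L^2}^{1/2}.
\]
Apply this to each coordinate $q$ of the odd function $x\mapsto xG(x)$. By Assumption~\ref{ass:inputs}(i), $\X_{3r}$ meets the sphere in a set of measure at most $Cr^{d-1-k}$. Also $|q|\le H$ and $|(I-\mathcal D)^dq|\le CHr^{-2d}$. Hence $\E v_q(w)^2\le CH^2r^{d-1-k}r^{-d}$. Collect the $d$ functions $v_q$ into a vector $v$. Then $g_v(x)=x\tp xG(x)=G(x)$, which proves the claim.

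\emph{Step 2: summing the scales.} Let $\varphi$ be smooth, even and compactly supported, with integral one and vanishing moments of orders $1,\dots,\ell$. Put $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $F_r=F*\varphi_r$. The kernel $\varphi_r-\varphi_{2r}$ and its derivatives annihilate polynomials of degree at most $\ell$. Taylor's theorem therefore gives, for $r\le1$ and $|\alpha|\le2d$,
\[
|F_r-F|\le C\Lambda r^s,\qquad|\partial^\alpha(F_r-F_{2r})|\le C\Lambda r^{s-|\alpha|},\qquad|\partial^\alpha F_1|\le C\Lambda .
\]
Mollifying the indicator of $\X_{2r}$ at scale $r$ gives an even cutoff $\chi_r$. It equals one on $\X$, vanishes outside $\X_{3r}$, and has $|\partial^\alpha\chi_r|\le Cr^{-|\alpha|}$. Choose $N\ge0$ with $h/2<2^{-N}\le h$, and set
\[
G_0=\chi_1F_1,\qquad G_i=\chi_{2^{-i}}\,(F_{2^{-i}}-F_{2^{1-i}})\quad(1\le i\le N).
\]
On $\X$ these functions sum to $F_{2^{-N}}$, which is within $C\Lambda h^s$ of $\fs$. Step~1 applies to $G_i$ with $r=2^{-i}$ and $H=C\Lambda r^s$. The sum $v$ of the resulting representations satisfies
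\[
(\E\|v(w)\|^2)^{1/2}\le C\Lambda\sum_{i=0}^N2^{i(\frac{k+1}2-s)}\le C\Lambda h^{s-\frac{k+1}2},
\]
because $s<(k+1)/2$.
\end{proof}

Define the linearized iterates by $\bar\Delta_0=0$ and $\bar\Delta_{t+1}=\bar\Delta_t+\gamma J_0^*(y-J_0\bar\Delta_t)$. Put $\omega_t=\sqrt{T/\max(t,1)}$, so that $\omega_t\ge\omega_T=1$ for $t\le T$.

\begin{lemma}\label{lem:linear}
Let Assumptions~\ref{ass:inputs}(i) and~\ref{ass:target} hold, with $\tau\ge1$ and $m\ge C\nu\tau$. There is a constant $C_1\ge1$ such that, with $M^2=C_1\cE(\tau)$ and with probability at least $1-3\delta/10$,
\begin{equation}\label{eq:linear}
\|J_0\bar\Delta_t-\fs\|_n\le\omega_tM,\qquad\|\bar\Delta_t\|\le\sqrt\tau M\qquad(0\le t\le T).
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\tau^{-1/(k+1)}$ and $\Sigma=\min(I,\tau\hat K)$, where the minimum is taken spectrally. Define
\[
Q=\ip{\fs,(I+\tau\hat K)^{-1}\fs}_n,\qquad V=\ip{\ve,\Sigma\ve}_n .
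\]
With $p_t(\mu)=(1-\gamma\mu)^t$, we have
\[
J_0\bar\Delta_t-\fs=-p_t(\hat K)\fs+(I-p_t(\hat K))\ve,\qquad\bar\Delta_t=\gamma J_0^*\sum_{i<t}p_i(\hat K)\,y .
\]
For $\mu\in(0,1]$ and $t\le T$ we have $p_t(\mu)\le(1+\gamma t\mu)^{-1}$ and $1-p_t(\mu)\le\min(1,\tau\mu)$. It follows that
\[
p_t(\mu)^2\le\frac{2\omega_t^2}{1+\tau\mu},\qquad\frac{(1-p_t(\mu))^2}\mu\le\min\Big\{\frac{2\tau}{1+\tau\mu},\ \tau\min(1,\tau\mu)\Big\}.
\]
Therefore
\[
\|J_0\bar\Delta_t-\fs\|_n\le\omega_t\sqrt{2Q}+\sqrt V,\qquad\|\bar\Delta_t\|\le\sqrt{2\tau Q}+\sqrt{\tau V}.
\]
It remains to show that $Q+V\le C\cE(\tau)$.

\emph{Bias.} The operator $\hat K$ is an average of $m/2$ i.i.d.\ positive semidefinite operators $K_j$, each of norm at most one. The operators $(I+\tau K)^{-1/2}(I+\tau K_j)(I+\tau K)^{-1/2}$ have mean $I$ and norm at most $2\tau$. By Lemma~\ref{lem:chernoff}, w.h.p.\ $I+\tau\hat K\succeq\frac14(I+\tau K)$. Moreover $K=\mathcal T\mathcal T^*$, where $\mathcal Tv=(g_v(x_i))_{i\le n}$. The ridge regression identity and Lemma~\ref{lem:approx} give
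\[
Q\le4\ip{\fs,(I+\tau K)^{-1}\fs}_n=4\min_v\Big\{\|g_v-\fs\|_n^2+\frac1\tau\E\|v(w)\|^2\Big\}\le C\Lambda^2h^{2s}.
\]

\emph{Variance.} Take a cover of $\X$ at radius $h$, and assign to each $x_i$ a center $z_i$ with $\|x_i-z_i\|\le h$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on inputs with the same center. Its rank is at most $Ah^{-k}$. The operator with rows $\phi_{\theta_0}(z_i)\tp$ maps into the range of $\Pi$, so
\[
\tr\big((I-\Pi)\hat K\big)=\|(I-\Pi)J_0\|_{\mathrm{HS}}^2\le\frac1n\sum_i\|\phi_{\theta_0}(x_i)-\phi_{\theta_0}(z_i)\|^2\le h^2+\frac1m\sum_jY_j .
\]
Here $Y_j\in[0,1]$ is the fraction of indices $i$ for which the initial activations of neuron $j$ at $x_i$ and $z_i$ differ. For each $i$ this has probability $\arccos(x_i\tp z_i)/\pi\le h/2$. By Lemma~\ref{lem:chernoff}, w.h.p.\ $\frac1m\sum_jY_j\le h+C\nu/m$. Since $\Sigma\preceq I$ and $\Sigma\preceq\tau\hat K$,
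\[
\tr\Sigma\le\operatorname{rank}\Pi+\tau\tr\big((I-\Pi)\hat K\big)\le Ah^{-k}+2\tau h+C\tau\nu/m\le Ch^{-k}.
\]
The noise is independent of $\theta_0$. For $0\preceq\Sigma\preceq I$, the inequality of \cite{HKZ} gives $\ve\tp\Sigma\ve\le\sigma^2(2\tr\Sigma+3z)$ with probability at least $1-e^{-z}$. Hence, w.h.p., $V\le C\sigma^2(h^{-k}+\ln(1/\delta))/n$.
\end{proof}

\subsection{Coupling}

The next lemma is deterministic.

\begin{lemma}\label{lem:coupling}
Let $\tau\ge1$ and suppose that \eqref{eq:linear} holds. Suppose that every $\theta$ with $\|\theta-\theta_0\|\le2\sqrt\tau M$ satisfies
\[
\|J_\theta-J_0\|\le\zeta,\qquad\|(J_\theta-J_0)^*\ve\|\le\frac M{8\sqrt\tau},\qquad\text{where}\quad\kappa:=\zeta\sqrt\tau(1+\ln\tau)\le\frac1{40}.
\]
Then $\|\theta_t-\theta_0\|\le2\sqrt\tau M$ and $\|f_t-\fs\|_n\le2\omega_tM$ for all $t\le T$.
\end{lemma}

\begin{proof}
Write $\Delta_t=\theta_t-\theta_0$, $E_t=\Delta_t-\bar\Delta_t$ and $H=J_0^*J_0$. Define
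\[
e_t=f_t-J_0\Delta_t,\qquad b_t=(J_t-J_0)^*(y-f_t).
\]
Subtracting the two updates gives $E_{t+1}=(I-\gamma H)E_t+\gamma(b_t-J_0^*e_t)$. Thus
\begin{equation}\label{eq:duhamel}
E_t=\gamma\sum_{i<t}(I-\gamma H)^{t-1-i}(b_i-J_0^*e_i).
\end{equation}
For $\mu\in[0,1]$ and $l\ge1$ we have $\gamma\mu(1-\gamma\mu)^{l-1}\le\min(\gamma,1/l)$. Consequently,
\begin{equation}\label{eq:smoothing}
\gamma\|J_0(I-\gamma H)^{l-1}\|\le\sqrt{\gamma/l},\qquad\gamma\|J_0(I-\gamma H)^{l-1}J_0^*\|\le\min(\gamma,1/l).
\end{equation}
For $t\le T$, comparison with integrals gives
\[
\sum_{i<t}\omega_i\le3T,\qquad\sum_{l=1}^t\sqrt{\frac\gamma l}\le2\sqrt\tau,\qquad\sum_{i<t}\omega_i\sqrt{\frac\gamma{t-i}}\le5\sqrt\tau,\qquad\sum_{l=1}^t\min\Big(\gamma,\frac1l\Big)\le1+\ln\tau .
\]

We use induction on $t$. The case $t=0$ follows from \eqref{eq:linear}. Assume both claims for all $i<t$. By \eqref{eq:taylor} and $y-f_i=\ve+\fs-f_i$,
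\[
\|e_i\|_n\le\frac{2\kappa M}{1+\ln\tau},\qquad\|b_i\|\le\frac M{8\sqrt\tau}+2\zeta\omega_iM\le\Big(\frac18+2\kappa\Big)\frac{\omega_iM}{\sqrt\tau}.
\]
Inserting these into \eqref{eq:duhamel} and using \eqref{eq:smoothing}, we get
\[
\|E_t\|\le\Big(3\big(\tfrac18+2\kappa\big)+4\kappa\Big)\sqrt\tau M\le\sqrt\tau M,\qquad
\|J_0E_t\|_n\le\Big(5\big(\tfrac18+2\kappa\big)+2\kappa\Big)M .
\]
The first bound and \eqref{eq:linear} give $\|\Delta_t\|\le2\sqrt\tau M$. Then $\|e_t\|_n\le2\kappa M$ by \eqref{eq:taylor}. Finally,
\[
\|f_t-\fs\|_n\le\|J_0\bar\Delta_t-\fs\|_n+\|J_0E_t\|_n+\|e_t\|_n\le\omega_tM+\big(\tfrac58+14\kappa\big)M\le2\omega_tM.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed} (fixed design)}

Let $M$ be as in Lemma~\ref{lem:linear}. Let $C_2\ge1$ be the constant of Theorem~\ref{thm:drift}. For a constant $c_0\le1/80$ chosen below, define $\zeta$ and $\varrho$ by
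\[
\zeta=\frac{c_0}{\nu\sqrt\tau},\qquad\varrho^{a+1}=\frac{\zeta^2}{3C_2}.
\]
Since $1+\ln\tau\le2\nu$, we have $\kappa\le1/40$. Once $c_0$ is fixed, take the constant in \eqref{eq:cond} large enough. Then
\[
\frac1n\le\varrho\le1,\qquad C_2\frac\nu n\le\frac{\zeta^2}3,\qquad C_2\frac{\nu^2}m\le\frac{\zeta^2}3,\qquad m\varrho^{a+3}\ge4\tau M^2 .
\]
The last inequality follows from \eqref{eq:cond} because
\[
\tau M^2\varrho^{-(a+3)}\le C\tau\,\cE(\tau)\,(\nu^2\tau)^{1+\frac2{a+1}}\le C\nu^6\,\cE(\tau)\,\tau^{2+\frac2{a+1}}.
\]
By Theorem~\ref{thm:drift}, w.h.p.\ $D(\theta)\le\zeta^2$ on the ball $\|\theta-\theta_0\|\le2\sqrt\tau M$. By \eqref{eq:JD}, $\|J_\theta-J_0\|\le\zeta$ there. By Lemma~\ref{lem:noise}, w.h.p.\ on the same ball,
\[
\|(J_\theta-J_0)^*\ve\|^2\le\frac{Cc_0}\tau\cdot\frac{\sigma^2\sqrt\tau}n\le\frac{Cc_0}\tau\,\cE(\tau).
\]
Here we used $k/(k+1)\ge\frac12$, and $C$ is the constant of Lemma~\ref{lem:noise}. Choose $c_0$ so that $Cc_0\le1/64$. All hypotheses of Lemma~\ref{lem:coupling} now hold with probability at least $1-\delta/2$. Its conclusion at $t=T$ is the theorem.\qed

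\subsection{Proof of Theorem~\ref{thm:random} (random design)}\label{sec:pfrandom}

\emph{The inputs satisfy \eqref{eq:spread}.} This is trivial for $a=0$, so let $a>0$. Given $x_i$, the count in \eqref{eq:spread} is one plus a binomial variable with mean at most $2Anr^a$. Apply Lemma~\ref{lem:chernoff} for each $i$ and each radius with $r^a=2^{-q}$, $0\le q\le\lceil\log_2n\rceil$. A union bound and monotonicity in $r$ show that w.h.p.\ \eqref{eq:spread} holds with $CA$ in place of $A$. On this event Theorem~\ref{thm:fixed} applies conditionally on the inputs. It gives $\|f_T-\fs\|_n^2\le C\cE(\tau)$ and $\|\theta_T-\theta_0\|\le B$, with the deterministic radius $B=\sqrt{C\tau\cE(\tau)}$.

\emph{From the sample to the population.} We use \cite[Theorem 1]{SST} for the squared loss with noiseless labels $\fs(x)$. Let $\mathcal F$ be a class with $|f-\fs|\le\bar B$ for all $f\in\mathcal F$, and with Rademacher complexity at most $\mathfrak R$ on every set of $n$ inputs. That theorem and the AM--GM inequality give, w.h.p.\ and for all $f\in\mathcal F$,
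\begin{equation}\label{eq:SST}
\|f-\fs\|_2^2\le2\|f-\fs\|_n^2+C\big(\mathfrak R^2\ln^3n+\bar B^2\nu/n\big).
\end{equation}
Condition on $\theta_0$, which is independent of the inputs, and take $\mathcal F=\{f_\theta:\|\theta-\theta_0\|\le B\}$. By \eqref{eq:taylor} we may take $\bar B=B+2\Lambda$. For any inputs and signs $\xi_i$, \eqref{eq:path} and $\sum_j|u_j|\,\|w_j-w_{0,j}\|\le B$ give
\[
\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\xi_if(x_i)\Big|\le B\max_w\Big\|\frac1n\sum_i\xi_i\ind{w\tp x_i>0}\,x_i\Big\| .
\]
The maximum is over at most $(n+1)^d$ patterns. For independent random signs, its mean is at most $C\sqrt{\ln n/n}$. So $\mathfrak R\le CB\sqrt{\nu/n}$, and the last term of \eqref{eq:SST} is at most $C(B^2+\Lambda^2)\nu^4/n$.

Since $2s<k+1$ and $\tau\ge1$, we have $\Lambda^2\le\tau\cE(\tau)$. That term is therefore at most $C\cE(\tau)\,\tau\nu^4/n\le C\cE(\tau)$, by \eqref{eq:cond}. The total failure probability is at most $7\delta/10$.\qed

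\subsection{Proof of Corollary~\ref{cor:holdout}}

Condition on the training sample and on $\theta_0$. Put $g_t=f_t-\fs$, so that $\|g_t\|_\infty\le\|\Delta_t\|+2\Lambda$ by \eqref{eq:taylor}. Let a prime denote quantities computed on the second sample. Then
\[
\hat L'(\theta_t)-\|\ve'\|_{n'}^2=\|g_t\|_{n'}^2-2\ip{\ve',g_t}_{n'} .
\]
We apply sub-Gaussian concentration, the scalar case of Lemma~\ref{lem:chernoff}, and a union bound over $t\le n$. With probability at least $1-n^{-2}$, for all such $t$,
\begin{gather*}
2|\ip{\ve',g_t}_{n'}|\le\tfrac12\|g_t\|_{n'}^2+C\sigma^2\tfrac{\ln n}n,\\
\tfrac12\|g_t\|_2^2-C\|g_t\|_\infty^2\tfrac{\ln n}n\le\|g_t\|_{n'}^2\le2\|g_t\|_2^2+C\|g_t\|_\infty^2\tfrac{\ln n}n .
\end{gather*}
Hence, with $R_t=C(\|\Delta_t\|^2+\Lambda^2+\sigma^2)\ln n/n$,
\[
\tfrac14\|g_t\|_2^2-R_t\le\hat L'(\theta_t)-\|\ve'\|_{n'}^2\le3\|g_t\|_2^2+R_t .
\]
For large $n$, the penalty in \eqref{eq:rule} exceeds the part of $R_t$ that involves $\|\Delta_t\|^2$. Comparing $\hat T$ with any $t\le n$ therefore gives
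\[
\|g_{\hat T}\|_2^2\le C\Big(\|g_t\|_2^2+\frac{\ln^2n}n\|\Delta_t\|^2+(\Lambda^2+\sigma^2)\frac{\ln n}n\Big).
\]
Take $t=\lceil\tau_\star\rceil=o(n/\ln^4n)$. By Theorem~\ref{thm:random}, with probability at least $1-n^{-2}$ we have $\|g_t\|_2^2\le C\epsilon_n$ and $\|\Delta_t\|^2\le Ct\epsilon_n$. All three terms are then at most $C\epsilon_n$ for large $n$.\qed

\appendix
\section{Minor proofs}\label{app}

\paragraph{Proof of Proposition~\ref{prop:lower}.}
Let $r=c'(\sigma^2/(n\Lambda^2))^{1/(2s+k)}$ for a small constant $c'\le1/5$. Take the cover of Assumption~\ref{ass:inputs}(i) at radius $r$. The balls of mass at least $r^k/(2A)$ together cover mass at least $\frac12$. Among their centers, choose a maximal family $z_1,\dots,z_N$ with $\|z_l\pm z_{l'}\|>4r$ for $l\ne l'$. The balls of radius $5r$ around the points $\pm z_l$ then cover mass at least $\frac12$. By Assumption~\ref{ass:inputs}(ii), $N\ge cr^{-k}$.

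Let $\psi$ be a smooth radial function that equals one on the unit ball and vanishes outside the ball of radius two. Put
\[
\psi_l(x)=c\Lambda r^s\Big(\psi\Big(\frac{x-z_l}r\Big)+\psi\Big(\frac{x+z_l}r\Big)\Big).
\]
These functions are even and have disjoint supports. For small $c$, the sum of any subfamily satisfies Assumption~\ref{ass:target}. Moreover $\|\psi_l\|_2^2\asymp\Lambda^2r^{2s+k}$. If two such targets differ in one bump, the Kullback--Leibler divergence between the laws of the samples is $n\|\psi_l\|_2^2/(2\sigma^2)$. This is at most $\frac12$ for small $c'$. Assouad's lemma \cite[Chapter 2]{Tsybakov} gives the lower bound $c\sum_l\|\psi_l\|_2^2\ge c\Lambda^2r^{2s}\ge c\,\epsilon_n$.\qed

\paragraph{Sharpness of Theorem~\ref{thm:drift}.}
Let $a\le d-1$ be an integer, and let the inputs lie in a subspace $W$ of dimension $a+1$. For example, inputs drawn uniformly from the unit sphere of $W$ satisfy \eqref{eq:spread} with high probability. Let $P_W$ be the orthogonal projection onto $W$. For $\varrho\le1$, the event $\|P_Ww_{0,j}\|\le\varrho$ has probability $q\asymp\varrho^{a+1}$. It is independent of the direction of $P_Ww_{0,j}$.

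Form $\theta$ by removing the $W$-component of exactly those neurons for which this event occurs. They become inactive on all inputs. As $m\to\infty$, the law of large numbers gives, almost surely,
\[
\limsup\frac{\|\theta-\theta_0\|^2}m\le q\varrho^2\asymp\varrho^{a+3},\qquad(J_\theta-J_0)(J_\theta-J_0)^*\to qK .
\]
By Jensen's inequality, $\ip{g,Kg}_n\ge\frac14\|\frac1n\sum_ig_ix_i\|^2$. The matrix $\frac1n\sum_ix_ix_i\tp$ has trace one, so $\|K\|\ge1/(4d)$. Thus $\lim\|J_\theta-J_0\|^2\ge c\varrho^{a+1}$, which matches the leading term of Theorem~\ref{thm:drift}.\qed

\end{document}
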